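\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}

\title{\bf The number of output derivatives needed for model-free tracking of flat systems with unmatched uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many time-derivatives of the output one controller needs in order to handle all smooth, globally flat single-input systems of order $n$, when the full state is measured but no bound on the uncertainty is known.
We admit every dynamic, time-varying or discontinuous controller whose input stays bounded for a short time while the measurement hardly changes.
The answer is the last index at which the system is not known to be triangular.
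With this many derivatives, a static law tracks with any prescribed accuracy.
With one derivative less, every admitted controller fails to give a forward complete closed loop for some system.
For unmatched uncertainties that preserve the flat output of a known model, the number is $n-2$ if $n\geq4$ and zero if $n\leq3$.
Knowing the linear bound $|\Delta(x)|\leq27|x|$ on such an uncertainty saves at most one derivative.
In particular, for $n\geq4$ no admitted state feedback keeps the state bounded for all of these systems.
\end{abstract}

\section{Introduction}
Lyapunov redesign compensates uncertainties that enter through the input channel \cite{Gut}.
An unmatched uncertainty that preserves the relative degree becomes matched in the coordinates formed by the output and its time-derivatives.
This observation is used in \cite{WPR} for sliding mode control, and by Tietze, Wulff and Reger \cite{TWR} for model-following control of flat systems of order $n$.
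The latter design achieves global asymptotic tracking from the state, $n-1$ derivatives of the output, and bounds on the effect of the uncertainty on the $n$th derivative.
It is motivated by the view that state feedback alone cannot compensate unmatched uncertainties.
Since derivatives are hard to obtain, one would like to know whether this view is correct, and how many derivatives are really needed.

The known designs point in both directions.
Funnel control needs no bounds on the uncertainty but uses $n-1$ derivatives \cite{BLR,BIR}.
Prescribed performance control uses the state and no derivatives, but requires a triangular (pure-feedback) system \cite{BR}.
The derivative-free funnel controller of \cite{SB} requires the nonlinearity to be bounded whenever the output is.
Derivatives can also be estimated by high-gain observers \cite{TP}, sliding mode differentiators \cite{Lev} or fast sampling \cite{FMT}, with a tuning that depends on the plant.
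The closest impossibility results concern unmeasured states \cite{MPD}, sensor disturbances \cite{Fre} and discrete time \cite{XG}.
They do not apply when the state is measured exactly and continuously.
Indeed, every single flat system can be globally stabilised by a smooth state feedback.

We answer both questions for \emph{regular} controllers, which only have to satisfy a local boundedness condition.
They include observers, sliding mode differentiators, adaptive laws and feedback with barrier functions.
Let $m$ be the last index at which the plant is not known to be triangular.
If no bound on the uncertainty is known, then $m$ derivatives suffice for tracking with any prescribed accuracy, whereas $m-1$ derivatives do not even guarantee that solutions exist for all time (Theorems~\ref{thm:suff} and~\ref{thm:nec}).
For the systems of \cite{TWR} with $n\geq4$ this number is $n-2$.
For these systems, $n-3$ derivatives remain necessary for a bounded state when the bound $|\Delta(x)|\leq27|x|$ is known (Theorem~\ref{thm:bound}).
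Moreover, no single one of the triangularity conditions can be dropped in derivative-free control of this class (Corollary~\ref{cor:state}).

The two impossibility theorems are the main contribution.
The sufficiency part combines the cascade of \cite{BR}, the error filtering of \cite{BLR,BIR} and a gain of Nussbaum type \cite{Nus,BIR}.
The idea of building a bad plant along the closed-loop trajectory is taken from \cite{XG}.
The difficulty here is that the plant must remain smooth and globally flat, while the controller may react arbitrarily fast and with arbitrarily large inputs.

Section~\ref{sec:problem} defines the plants and controllers, and Section~\ref{sec:cuts} describes triangular structure.
Section~\ref{sec:suff} gives the tracking controller.
Section~\ref{sec:main} proves the impossibility theorems and treats two special cases.
An example and the conclusion follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

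\section{Problem definition}\label{sec:problem}
We consider plants
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)\,u,\qquad y=h(x),
\end{equation}
with $x(t)\in\R^n$, $n\geq2$, scalar input and output, and unknown $C^\infty$ maps $f,g,h$.
The plant is called \emph{flat} if $\Lie_g\Lie_f^jh\equiv0$ for $j\leq n-2$, if $\Lie_g\Lie_f^{n-1}h$ vanishes nowhere, and if
\[
\tau=\begin{bmatrix}h&\Lie_fh&\dots&\Lie_f^{n-1}h\end{bmatrix}^\top
\]
is a diffeomorphism of $\R^n$ onto $\R^n$.
Then $\xi=\tau(x)$ consists of $y,\dot y,\dots,y^{(n-1)}$.
We write $\mathcal U_n$ for the class of flat plants of the form
\begin{equation}\label{eq:unmatched}
\dot x=A\,x+B\,u+\Delta(x),\qquad y=x_1,
\end{equation}
where $(A,B)$ is in Brunovsk\'y form.
The systems of \cite{TWR} take this form after the nominal change of coordinates and the nominal linearising feedback.
All norms are Euclidean.

A \emph{controller of order $k$}, $0\leq k\leq n-1$, measures the continuous signal
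\[
\mu=\big(x,y,\dot y,\dots,y^{(k)}\big).
\]
Order zero is state feedback.
Formally, a controller is a collection of \emph{runs} $(\mu,u,c)$ on intervals $[0,t]$, $t\geq0$, which is closed under restriction to shorter intervals.
Here $u$ is measurable and bounded, and $c$ stands for arbitrary internal variables.
A \emph{solution} of the closed loop is a trajectory of the plant, together with a signal $c$, that gives a run on every interval $[0,t]$ in its domain.
By Zorn's lemma, every solution extends to a maximal one.
The closed loop is \emph{complete} from $x_0$ if it has a solution with $x(0)=x_0$ and every maximal such solution is defined on $[0,\infty)$.
It is \emph{bounded} if, in addition, $x$ is bounded along each of them.

Some restriction is needed, since otherwise a controller of order zero could differentiate $y$ exactly.
We call a controller \emph{regular} if for every run on $[0,t]$ there is a $\delta>0$ such that every run extending it to $[0,t']$, $t'\leq t+\delta$, satisfies
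\begin{equation}\label{eq:regular}
|\mu-\mu(t)|\leq\delta\ \text{ on }[t,t']
\quad\Longrightarrow\quad
|u|\leq1/\delta\ \text{ a.e. on }[t,t'].
\end{equation}
The number $\delta$ may depend on the whole past, and it may be decreased at will.
Every controller
\begin{equation}\label{eq:inclusion}
\dot c\in\Gamma(t,c,\mu),\qquad u\in K(t,c,\mu)
\end{equation}
with locally bounded set-valued maps $\Gamma,K$ on an open set is regular, because $(t,c,\mu)$ stays in a small neighbourhood of its present value when $\delta$ is small.
This covers Filippov solutions and gains that blow up at the boundary of a funnel.
A regular controller of order $k$ is also one of every higher order.

The reference $y_\mathrm{d}$ is $n$ times continuously differentiable.
It is bounded together with these derivatives, and they are available to the controller.
The goal is to find the least $k$ for which one regular controller makes the error $e=y-y_\mathrm{d}$ small for all plants in a given class and all initial states.

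\section{Unmatched uncertainties and triangular structure}\label{sec:cuts}
Write $x^j=(x_1,\dots,x_j)$, and define $\xi^j$ and $\tau^j$ likewise.
We call $j$ a \emph{cut} of a flat plant if $\tau^j$ depends on $x^j$ only.
The index $n$ is always a cut.
For $J\subseteq\{1,\dots,n-1\}$ let $\mathcal P_J$ be the class of flat plants for which every $j\in J$ is a cut, and put
\begin{equation}\label{eq:m}
m(J)=\max\big(\{0,1,\dots,n-1\}\setminus J\big).
\end{equation}
The set $J$ describes what is known about the structure of the plant.
For $J=\emptyset$ nothing is known, and $J=\{1,\dots,n-1\}$ gives the flat pure-feedback systems.
Every plant in $\mathcal U_n$ has the cut $1$, since $y=x_1$.
It also has the cut $n-1$, since $\partial\tau_j/\partial x_n=\Lie_g\tau_j=0$ for $j<n$.

\begin{lem}\label{lem:cut}
If $j$ is a cut, then $\tau^j$ is a diffeomorphism of $\R^j$ onto $\R^j$.
If $j+1$ is a cut as well, then $\partial\tau_{j+1}/\partial x_{j+1}$ vanishes nowhere and $\tau_{j+1}(x^j,\cdot)$ maps $\R$ onto $\R$.
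\end{lem}
\begin{proof}
The Jacobian of $\tau$ is block triangular, so $\tau^j$ is a local diffeomorphism.
It is onto because $\tau$ is.
For $a\in\R^j$, the set
\[
\tau^{-1}\big(\{a\}\times\R^{n-j}\big)=(\tau^j)^{-1}(a)\times\R^{n-j}
\]
is connected.
Hence the discrete set $(\tau^j)^{-1}(a)$ is a single point.
The second claim follows since $\tau^j$ and $\tau^{j+1}$ are both diffeomorphisms.
\end{proof}

Thus, beyond the last missing cut, each measured state is a monotone function of the corresponding output derivative, given the preceding ones.
It can therefore take the place of that derivative in a controller.

\section{Tracking with $m$ output derivatives}\label{sec:suff}
Let $m=m(J)$, and let $\varepsilon\geq0$ be the desired accuracy.
Define
\[
N(s)=\frac1{1-s^2}\,\sin\frac1{1-s^2},\quad |s|<1,
\qquad
\sigma=\Big(\frac{\mathrm d}{\mathrm dt}+1\Big)^me.
\]
We apply the control law
\begin{equation}\label{eq:law}
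s_{m+1}=\frac{\sigma}{\rho_{m+1}},\qquad
s_j=\frac{x_j-N(s_{j-1})}{\rho_j}\quad(m+2\leq j\leq n),\qquad
u=N(s_n).
\end{equation}
Here $\rho_{m+1}(t)=(1+|\sigma(0)|)\exp(-t)+\varepsilon$, and $\rho_j=1+|x_j(0)-N(s_{j-1}(0))|$ is constant for $j\geq m+2$.
Hence $|s_j(0)|<1$ for all $j$.
The law has the form \eqref{eq:inclusion}, so it is a regular controller of order $m$.

\begin{thm}\label{thm:suff}
For every plant in $\mathcal P_J$ and every initial state, the closed loop with \eqref{eq:law} is complete and $\limsup_{t\to\infty}|e(t)|\leq\varepsilon$.
If $\varepsilon>0$, then $x$ and $u$ are bounded.
If $m\geq n-2$, then $x$ is bounded also for $\varepsilon=0$.
\end{thm}
\begin{proof}
Let $[0,t^*)$ be the maximal interval on which the solution exists with all $|s_j|<1$.
Put $x_{n+1}=u$ and $\tau_{n+1}=\Lie_f^nh+u\,\Lie_g\Lie_f^{n-1}h$.
For $m+1\leq j\leq n$, let $(\ast)_j$ be the statement that $x^j$ is bounded on $[0,t^*)$ and
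\[
\rho_j\,\dot s_j=a_j(t)+b_j(t)\,\tau_{j+1}(x^j,x_{j+1})
\]
with continuous functions such that $a_j$, $b_j$ and $1/b_j$ are bounded.

i) $(\ast)_{m+1}$ holds.
Since $\sigma$ is bounded, so are $e,\dots,e^{(m)}$, and thus $\xi^{m+1}$.
Lemma~\ref{lem:cut} shows that $x^{m+1}$ is bounded.
Moreover, $\rho_{m+1}\dot s_{m+1}=\dot\sigma-\dot\rho_{m+1}s_{m+1}$ differs from $\tau_{m+2}$ by a bounded term.

ii) $(\ast)_j$ implies that $s_j$ stays in a compact subset of $(-1,1)$.
The map $\tau_{j+1}(x^j,\cdot)$ is a monotone bijection of $\R$ whose orientation does not depend on $x^j$.
By monotonicity and compactness, it tends to infinity uniformly for bounded $x^j$.
The difference $x_{j+1}-N(s_j)$ is bounded.
Hence there is an $M$ such that $\dot s_j$ has one sign when $N(s_j)\geq M$ and the opposite sign when $N(s_j)\leq-M$.
Both cases occur arbitrarily close to $1$ and to $-1$.
So there are levels $-1<s^-<s_j(0)<s^+<1$ with $\dot s_j>0$ at $s^-$ and $\dot s_j<0$ at $s^+$, and these cannot be crossed.
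Consequently $x_{j+1}$ and $\rho_j\dot s_j$ are bounded.

iii) If $\varepsilon>0$ or $t^*<\infty$, then $(\ast)_j$ implies $(\ast)_{j+1}$ for $j<n$.
In this case $\rho_j$ is bounded away from zero, so $N'(s_j)\dot s_j$ is bounded by ii).
The vector $\dot x^j=(D\tau^j)^{-1}(\xi_2,\dots,\xi_{j+1})^\top$ is bounded as well.
Solving
\[
\tau_{j+2}=\frac{\partial\tau_{j+1}}{\partial x^j}\,\dot x^j+\frac{\partial\tau_{j+1}}{\partial x_{j+1}}\,\dot x_{j+1}
\]
for $\dot x_{j+1}$ gives $(\ast)_{j+1}$ with $b_{j+1}=(\partial\tau_{j+1}/\partial x_{j+1})^{-1}$.

If $t^*<\infty$, then $x$ is bounded and all $s_j$ stay in compact subsets of $(-1,1)$, which contradicts maximality.
Thus $t^*=\infty$, and $x,u$ are bounded if $\varepsilon>0$.
For $m\geq n-2$, steps i) and ii) already bound $x$.
Finally, $|\sigma|<\rho_{m+1}$, and the filter from $\sigma$ to $e$ has peak gain one.
This gives the error bound.
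\end{proof}

\section{Main result}\label{sec:main}
In this section we show that the derivatives in \eqref{eq:law} cannot be replaced by any regular dynamics.
The initial state is fixed in advance, so the controller may even be tuned to it.
Throughout, $H:\R\to[0,1]$ is a smooth nondecreasing function with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$.

\subsection{Necessity of $m$ derivatives}
\begin{thm}\label{thm:nec}
Let $1\leq m\leq n-1$, and let $x_0$ be an initial state whose $(m+1)$th component is at least $2$.
For every regular controller of order $m-1$ there is a flat plant for which the closed loop is not complete from $x_0$.
This plant has every $j\neq m$ as a cut and satisfies $\Lie_g\Lie_f^{n-1}h\equiv1$.
If $2\leq m\leq n-2$, it belongs to $\mathcal U_n$ and $\Delta_n\equiv0$.
\end{thm}
\begin{proof}
We introduce a family of plants, modify one of them repeatedly ahead of the solution, and pass to the limit.

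i) \emph{The family.}
Let $S,\varphi,\omega:\R^2\to\R$ be smooth, with $\partial_pS(p,q)\geq0$ and with $\omega(z,\cdot)$ affine of positive slope for every $z$.
Then
\[
x_m=z=p+S(p,q),\qquad x_{m+1}=w=\omega(z,q)
\]
defines a diffeomorphism $(p,q)\mapsto(z,w)$ of the plane.
With $x_{n+1}=u$, consider the plant
\begin{equation}\label{eq:family1}
\dot x_{m-1}=p,\qquad \dot p=q,\qquad \dot q=x_{m+2}+\varphi(p,q),
\end{equation}
with $\dot x_j=x_{j+1}$ for $j\notin\{m-1,m,m+1\}$ and $y=x_1$.
For $m=1$, omit the first equation and let $y=p$.
We have $\xi_j=x_j$ for $j<m$, $\xi_m=p$ and $\xi_{m+1}=q$.
For $j\geq m+2$, the difference $\xi_j-x_j$ is a function of $p,q,x_{m+2},\dots,x_{j-1}$, and the same holds for $y^{(n)}-u$ with $j=n+1$.
Hence the plant is flat and has the structure claimed in the theorem.
The controller measures $x$ and $p$, but not $q$.

Suppose that the closed loop is complete from $x_0$ for every plant of this family.
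We construct data $(S_i,\varphi_i,\omega_i)$ and a solution on $[0,t_i]$, with final values $p_i,q_i,z_i,w_i$, such that
\begin{equation}\label{eq:ind1}
0\leq S_i\leq i,\qquad S_i(p_i,q_i)=i,\qquad q_i\geq2+3i,\qquad q>0\ \text{ on }[0,t_i].
\end{equation}
It follows that $p\leq p_i$ and $z\leq z_i=p_i+i$ on $[0,t_i]$.
We start with $t_0=0$, $S_0=\varphi_0=0$ and $\omega_0(z,q)=q$.

ii) \emph{The modification.}
Let $\delta$ be given by \eqref{eq:regular} for the run on $[0,t_i]$.
For a number $0<\eta\leq2^{-i}$ to be fixed below, put
\[
r=\frac{p-p_i}{\eta},\qquad
\chi(q)=H\big(2(q-q_i+1)\big),\qquad
\psi(q)=H\big(2-2|q-q_i-4|\big),
\]
and define
\begin{align*}
S_{i+1}&=S_i+\chi(q)\Big[(i-S_i)\,H(r)+H\big(r-2-2\psi(q)\big)\Big],\\
\varphi_{i+1}&=\varphi_i+\frac4\eta\,\chi(q)\,q\,H'(r-1),\\
\omega_{i+1}&=\omega_i+H\Big(\frac{z-z_i}{\eta}\Big)\big(w_i+\eta\,(q-q_i)-\omega_i\big).
\end{align*}
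These functions are smooth, and $0\leq S_{i+1}\leq i+1$.
Moreover, $\partial_pS_{i+1}\geq(1-\chi(q)H(r))\,\partial_pS_i\geq0$, and $\omega_{i+1}(z,\cdot)$ is a convex combination of increasing affine functions.
So the new plant belongs to the family.
The functions $S,\varphi$ are unchanged for $p\leq p_i$, and $\omega$ is unchanged for $z\leq z_i$.
Hence the solution on $[0,t_i]$ is also a solution for the new plant, with the same run.
Extend it to $[0,\infty)$.

iii) \emph{The variable $q$ rises unnoticed.}
Let $t'$ be the largest time such that on $[t_i,t']$
\begin{equation}\label{eq:boot1}
t-t_i\leq\delta,\qquad |\mu-\mu(t_i)|\leq\delta,\qquad |q-q_i-4H(r-1)|\leq\tfrac12,\qquad r\leq3.
\end{equation}
The constants in the following $O(\cdot)$ terms depend neither on $\eta$ nor on the chosen extension.
On $[t_i,t']$ we have $\chi(q)=1$ and $\dot p=q\geq1$.
Thus $r$ increases from $0$, and $t'-t_i\leq3\eta$.
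By \eqref{eq:regular}, $|u|\leq1/\delta$.
Therefore
\[
\frac{\mathrm d}{\mathrm dt}\big(q-4H(r-1)\big)=x_{m+2}+\varphi_i(p,q)=O(1),
\]
which gives $q=q_i+4H(r-1)+O(\eta)$.

The term $H(r-2-2\psi(q))$ vanishes on $[t_i,t']$.
This is clear for $r\leq2$, and for $2\leq r\leq3$ it follows from $\psi(q)=1$.
For $r\leq1$ we have $(p,q)=(p_i,q_i)+O(\eta)$, and $S_{i+1}$ lies between $i$ and $S_i(p,q)=i+O(\eta)$.
Hence $z=z_i+O(\eta)$, and then $w=w_i+O(\eta)$.
For $1\leq r\leq3$ we have $S_{i+1}=i$, so that $z=z_i+\eta r$ and $w=w_i+\eta(q-q_i)$.
All other components of $\mu$ have derivatives of size $O(1)$.
Altogether, $\mu=\mu(t_i)+O(\eta)$.
We fix $\eta$ so small that the first three inequalities in \eqref{eq:boot1} are strict on $[t_i,t']$.
Then $r(t')=3$.

iv) \emph{The state $z$ rises for every input.}
At time $t'$ the solution lies in the box
\[
3\leq r\leq5,\qquad |q-q_i-4|\leq1.
\]
In this box $\dot p\geq1$.
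So there is a first time $t_{i+1}\in(t',t_i+5\eta]$ at which $r=5$ or $|q-q_i-4|=1$.
In both cases $r-2-2\psi(q)\geq1$, and hence $S_{i+1}(p_{i+1},q_{i+1})=i+1$.
Also $q_{i+1}\geq q_i+3$.
This proves \eqref{eq:ind1} for $i+1$.

v) \emph{The limit.}
The $i$th modification does not change $S,\varphi$ for $q\leq q_i-1$, nor $\omega$ for $z\leq z_i$.
Since $q_i\to\infty$ and $z_i\geq p_0+i\to\infty$, the data are eventually constant on every compact set.
Their limit is therefore smooth and defines a plant of the family.
The union of the constructed solutions is a solution for this plant.
The times $t_i$ are bounded and $x_m(t_i)=z_i\to\infty$.
This finite escape contradicts the supposition.
\end{proof}

Theorems~\ref{thm:suff} and~\ref{thm:nec} show that $m(J)$ is exactly the number of derivatives needed for the class $\mathcal P_J$.
The threshold is the same for tracking with prescribed accuracy and for the mere existence of solutions on $[0,\infty)$.
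For $J=\emptyset$ it equals $n-1$.
Thus the number of derivatives used in funnel control is optimal for the class of all flat plants, even if the full state is measured in addition.

\subsection{Uncertainties with a known linear bound}
The uncertainty in Theorem~\ref{thm:nec} may grow very fast, whereas Lyapunov redesign usually starts from a known bound.
The next result shows that such a bound saves at most one derivative.
The proof needs a different mechanism, because the drift can no longer move the state quickly.
Instead, the controller is forced to move it.

\begin{thm}\label{thm:bound}
Let $2\leq m\leq n-2$ and $W_0>0$.
Let $x_0$ have the entries $2W_0,W_0,W_0$ in the positions $m,m+1,m+2$ and zeros elsewhere.
For every regular controller of order $m-2$ there is a plant in $\mathcal U_n$ with
\begin{equation}\label{eq:linear}
|\Delta(x)|\leq27\,|x|\qquad\text{for all }x\in\R^n
\end{equation}
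for which the closed loop from $x_0$ is not complete or not bounded.
This plant has every $j\neq m$ as a cut, and it satisfies $\Delta_n\equiv0$ and $0<\Lie_g\Lie_f^{n-1}h\leq1$.
\end{thm}
\begin{proof}
Suppose that the closed loop from $x_0$ is complete and bounded for every plant with the listed properties.

i) \emph{The family.}
Let $\zeta(p,w)$ and $Q(p,w)$ be smooth functions on $\R^2$ with
\begin{equation}\label{eq:adm}
0<\partial_p\zeta\leq1,\qquad |\zeta-p|\leq16|w|,\qquad \partial_wQ\geq1.
\end{equation}
Then $(p,w)\mapsto(\zeta,w)$ and $(p,w)\mapsto(p,Q)$ are diffeomorphisms of the plane.
Put $x_m=z=\zeta(p,w)$, $x_{m+1}=w$ and $\beta=(1+(\partial_w\zeta)^2)^{-1/2}$.
Consider the plant
\begin{equation}\label{eq:family2}
\dot x_{m-1}=p,\qquad \dot p=Q(p,w),\qquad
\dot w=\beta\,\frac{x_{m+2}+(\partial_wQ-1)\,w}{\partial_wQ},
\end{equation}
with $\dot x_j=x_{j+1}$ for $j\notin\{m-1,m,m+1\}$, $x_{n+1}=u$ and $y=x_1$.
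Note that $\dot w/\beta$ is a convex combination of $x_{m+2}$ and $w$.
We have $\xi_j=x_j$ for $j<m$, $\xi_m=p$ and $\xi_{m+1}=Q$.
For $j\geq m+2$, the difference $\xi_j-\beta x_j$ is a function of $x^{j-1}$, and $y^{(n)}-\beta u$ is a function of $x$.
Hence the plant has all listed properties, except possibly \eqref{eq:linear}.
The controller measures $x$, but not $p$.

We construct data $(\zeta_i,Q_i)$ and a solution on $[0,t_i]$ with final values $p_i,z_i,w_i$.
With $W_i=|w_i|$, $W_{-1}=W_0/2$ and $\theta_i=\operatorname{sgn}w_i$, they will satisfy
\begin{equation}\label{eq:ind2}
|p_i|=2W_i,\quad W_i\geq2W_{i-1},\quad \theta_i\,x_{m+2}(t_i)>0,\quad |w|\leq W_i\ \text{ on }[0,t_i].
\end{equation}
We start with $t_0=0$, $\zeta_0=p$ and $Q_0=p+w$.

ii) \emph{The modification.}
Let $\delta$ be given by \eqref{eq:regular} for the run on $[0,t_i]$.
Decrease it so that $2\delta\leq\min\{W_i,|x_{m+2}(t_i)|\}$.
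Let $0<\eta_i\leq\min\{\eta_{i-1},W_i/2\}$, where $\eta_{-1}=1$, be a number to be fixed below.
Put $r=(\theta_iw-W_i)/\eta_i$ and
\begin{align*}
Z_i(p)&=z_i+\int_{p_i}^p\Big[\eta_i+(1-\eta_i)\,H\Big(\frac{|v|}{W_i}-5\Big)\Big]\,\mathrm dv,\\
R_i(p,w)&=\theta_i\,\frac{W_i}{\eta_i}\,H\Big(5-\frac{|p|}{W_i}\Big)\,H(r-1).
\end{align*}
Define
\[
\zeta_{i+1}=\big(1-H(r)\big)\,\zeta_i+H(r)\,Z_i,\qquad Q_{i+1}=Q_i+R_i.
\]
For $|w|\leq W_i$ the data and their derivatives are unchanged.
So the solution on $[0,t_i]$ is also a solution for the new plant.
Since $W_l+2\eta_l\leq2W_i$ for all $l\leq i$, we also have
\begin{equation}\label{eq:outside}
\partial_w\zeta_{i+1}=0\quad\text{and}\quad\partial_wQ_{i+1}=1\qquad\text{for }|w|\geq2W_i.
\end{equation}

iii) \emph{The linear bound.}
The first and third conditions in \eqref{eq:adm} are preserved, since $0<Z_i'\leq1$ and $\partial_wR_i\geq0$.
For the second, assume inductively that $|\zeta_i-p|\leq16\min\{|w|,W_{i-1}\}$.
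Then $|z_i-p_i|\leq8W_i$.
As $Z_i'=1$ for $|p|\geq6W_i$ and $|p_i|=2W_i$, we get $|Z_i(p)-p|\leq8W_i+8W_i$.
The function $Z_i$ is used only for $|w|\geq W_i$.
Hence $|\zeta_{i+1}-p|\leq16\min\{|w|,W_i\}$.

On the support of $R_l$, $l\leq i$, we have $|w|\geq W_l$, $|p|\leq5W_l$ and $\partial_p\zeta_{l+1}=\eta_l$.
There, each later modification replaces $\partial_p\zeta$ by a convex combination of it and a number not exceeding $\eta_l$.
Thus $\partial_p\zeta_{i+1}\,|R_l|\leq W_l$.
The numbers $W_l\leq|w|$ sum to at most $2|w|$, so
\[
\partial_p\zeta_{i+1}\,|Q_{i+1}|\leq|p|+3|w|\leq|z|+19|w|.
\]
By the choice of $\beta$, both $|\dot w|$ and $|\partial_w\zeta_{i+1}\,\dot w|$ are at most $|w|+|x_{m+2}|$.
The only nonzero components of $\Delta$ therefore satisfy
\begin{align*}
|\Delta_{m-1}|&=|p-z|\leq16|w|,\\
|\Delta_m|&=|\dot z-w|\leq|z|+21|w|+|x_{m+2}|,\\
|\Delta_{m+1}|&=|\dot w-x_{m+2}|\leq|w|+2|x_{m+2}|.
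\end{align*}
The Cauchy--Schwarz inequality gives $|\Delta|^2\leq704|x|^2$, which implies \eqref{eq:linear}.
By the supposition, the solution extends to a solution on $[0,\infty)$ with bounded state.

iv) \emph{The variable $p$ jumps unnoticed.}
Let $t'$ be the largest time such that on $[t_i,t']$
\begin{equation}\label{eq:boot2}
t-t_i\leq\delta,\qquad|\mu-\mu(t_i)|\leq\delta,\qquad|p|\leq4W_i.
\end{equation}
The constants $C$ and $O(\cdot)$ below depend neither on $\eta_i$ nor on the chosen extension.
On $[t_i,t']$ we have $|u|\leq1/\delta$ and $|Q_i|\leq C$.
Both $\theta_iw$ and $\theta_ix_{m+2}$ are at least $\delta$.
Hence $\theta_i\dot w\geq\delta\beta$, and $r$ increases from $0$.
We bound the time spent in each of three ranges of $r$.

1) $0\leq r\leq1$:
Here $R_i=0$, so $|p-p_i|\leq C(t-t_i)$.
The function $\zeta_i$ does not depend on $w$ in this range, by \eqref{eq:outside} for the previous index or because $i=0$.
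Both $\zeta_i$ and $Z_i$ equal $z_i$ at $p_i$ and have slopes in $(0,1]$.
Thus $|z-z_i|\leq|p-p_i|$ and $|\partial_w\zeta_{i+1}|\leq C(t-t_i)/\eta_i$.
It follows that
\[
\dot r\geq\frac{\delta}{\eta_i+C(t-t_i)},
\qquad
r\geq\frac\delta C\,\ln\Big(1+\frac{C(t-t_i)}{\eta_i}\Big).
\]
So the time spent here is $O(\eta_i)$, and $z=z_i+O(\eta_i)$.

2) $1\leq r\leq2$:
Here $\beta=1$ and $\dot r\geq\delta/\eta_i$, so the time spent is $O(\eta_i)$.

3) $r\geq2$:
Here $\theta_i\dot p\geq W_i/\eta_i-C$ while $|p|\leq4W_i$, so the time spent is $O(\eta_i)$ for small $\eta_i$.

In the ranges 2) and 3) we have $z=z_i+\eta_i(p-p_i)$.
All components of $\mu$ other than $z$ have derivatives of size $O(1)$.
Hence $t'-t_i=O(\eta_i)$ and $\mu=\mu(t_i)+O(\eta_i)$.
Moreover, $\theta_i\dot p\geq-C$ gives $\theta_ip\geq-2W_i-O(\eta_i)$.
We fix $\eta_i$ so small that the first two inequalities in \eqref{eq:boot2} are strict and $\theta_ip>-4W_i$ on $[t_i,t']$.
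Then
\[
\theta_i\,p(t')=4W_i,\qquad |w|\leq W_i+\delta<2W_i\ \text{ on }[t_i,t'].
\]

v) \emph{The controller must double $|w|$.}
At time $t'$ the solution lies in the region
\[
\theta_i\,p\geq4W_i,\qquad|w|\leq|p|/2.
\]
There $\theta_iR_i\geq0$, and $R_l=0$ for $l<i$ because $5W_l<4W_i$.
Hence $\frac{\mathrm d}{\mathrm dt}|p|\geq|p|-|w|\geq|p|/2$.
Since $|p|\leq|z|+16|w|$ is bounded, there is a first time $t_{i+1}>t'$ with $|w|=|p|/2$.
As $|p|$ increases on $[t',t_{i+1}]$, we obtain $W_{i+1}\geq2W_i$ and $|w|\leq W_{i+1}$ on $[0,t_{i+1}]$.
The signals $p$ and $w$ are continuously differentiable because $m+2\leq n$.
By \eqref{eq:outside}, at the first hitting time $t_{i+1}$ we have
\[
\theta_{i+1}\,x_{m+2}=\frac{\mathrm d}{\mathrm dt}|w|\geq\frac12\,\frac{\mathrm d}{\mathrm dt}|p|>0.
\]
This proves \eqref{eq:ind2} for $i+1$.

vi) \emph{The limit.}
Since $W_i\to\infty$, the data are eventually constant on every strip of bounded $w$.
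Their limit is smooth and satisfies \eqref{eq:adm} and \eqref{eq:linear}.
The union of the constructed solutions is a solution for the limit plant with $|x_{m+1}(t_i)|=W_i\to\infty$.
This contradicts the supposition.
\end{proof}

As $W_0$ is arbitrary, the failure occurs for initial states arbitrarily close to the origin, with a plant that depends on $W_0$.
The constant in \eqref{eq:linear} is not optimised.
It cannot be made arbitrarily small, because a stabilising linear state feedback tolerates all uncertainties with a sufficiently small linear bound.

\subsection{Special case: uncertainties that preserve the flat output}
For the class $\mathcal U_n$ we apply Theorem~\ref{thm:suff} with $J=\{1,n-1\}$.
Then $m(J)=0$ for $n\leq3$ and $m(J)=n-2$ for $n\geq4$.
Together with Theorems~\ref{thm:nec} and~\ref{thm:bound} for $m=n-2$, this gives the following result.

\begin{cor}\label{cor:U}
Let $n\geq4$.
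A regular controller of order $k$ that achieves a bounded closed loop and $e(t)\to0$ for all plants in $\mathcal U_n$ and all initial states exists if and only if $k\geq n-2$.
If only plants satisfying \eqref{eq:linear} are admitted, then $k\geq n-3$ is still necessary.
For $n\leq3$, a controller of order zero achieves any accuracy $\varepsilon>0$ on all of $\mathcal U_n$, with bounded state and input.
\end{cor}

The counterexamples have $0<\Lie_g\Lie_f^{n-1}h\leq1$.
Each of them therefore satisfies the hypotheses of \cite[Theorem~2]{TWR} for suitable bounding functions.
Those functions bound Lie derivatives of order $n$ and contain more information than a bound on $\Delta$ itself.
Our lower bounds concern controllers that are not given this information.

\subsection{Special case: state feedback}
For controllers of order zero, the characterisation is exact also under a known bound.

\begin{cor}\label{cor:state}
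Let $\{1,n-1\}\subseteq J$ and $L\geq27$.
Consider the plants in $\mathcal U_n\cap\mathcal P_J$ with $|\Delta(x)|\leq L|x|$.
A regular state feedback that gives a bounded closed loop for all these plants and all initial states exists if and only if $J=\{1,\dots,n-1\}$.
\end{cor}
\begin{proof}
If $J=\{1,\dots,n-1\}$, apply Theorem~\ref{thm:suff} with $m=0$ and $\varepsilon>0$.
Otherwise some $m$ with $2\leq m\leq n-2$ is missing from $J$, and Theorem~\ref{thm:bound} applies.
\end{proof}

\section{Illustrative example}\label{sec:example}
The example in \cite{TWR} is the chain $\dot x_j=(1+\alpha_j)x_{j+1}$ for $j<n$, with $\dot x_n=u+\phi(x)$.
Here every index is a cut.
By Theorem~\ref{thm:suff}, state feedback tracks with any accuracy $\varepsilon>0$ for all $\alpha_j\neq-1$ and all smooth $\phi$.

From $n=4$ on, preserving the flat output no longer forces this structure.
For any smooth $\gamma$, the plant
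\[
\dot x_1=x_2+\gamma(x_3),\qquad
\dot x_2=x_3-\gamma'(x_3)\,x_4,\qquad
\dot x_3=x_4,\qquad \dot x_4=u
\]
with $y=x_1$ has $\tau(x)=(x_1,\,x_2+\gamma(x_3),\,x_3,\,x_4)^\top$.
It belongs to $\mathcal U_4$, but $2$ is not a cut unless $\gamma$ is constant.
For the whole class $\mathcal U_4$, the law \eqref{eq:law} reads
\[
u=N\bigg(\frac1{\rho_4}\Big[x_4-N\Big(\frac{e+2\dot e+\ddot e}{\rho_3(t)}\Big)\Big]\bigg).
\]
With $\varepsilon=0$ it gives $e\to0$ and a bounded state.

Now replace $\ddot y$ by the estimate of any observer or sliding mode differentiator of the form \eqref{eq:inclusion}, possibly with adaptive or state-dependent gains.
The controller then has order one, so by Theorem~\ref{thm:nec} the closed loop is not complete for some plant in $\mathcal U_4$.

If $\dot y$ is estimated as well, the controller already fails on a plant satisfying \eqref{eq:linear}.
Starting from $x_0=(0,2,1,1)^\top$, the plant of Theorem~\ref{thm:bound} raises $\dot y$ from $2$ to $4$ while the state hardly moves.
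To stop the growth of $|\dot y|$, the controller must at least double $|x_3|$.
This takes the solution into a region it has not visited, where the same happens at twice the scale or more.

\section{Conclusion}\label{sec:conclusion}
For smooth, globally flat single-input plants without known bounds, a regular controller needs exactly as many output derivatives as the index of the last missing cut.
For uncertainties that preserve the flat output of a model of order $n\geq4$, this number is $n-2$.
Under the known bound \eqref{eq:linear} it is $n-3$ or $n-2$, and we have not decided which.
The lower bounds are worst-case statements.
They do not cover known bounds on derivatives of the uncertainty, or randomised controllers that only have to succeed with probability one.
The controller \eqref{eq:law} assumes exact measurements and an unconstrained input.

\end{document}
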